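# The Capacity of Clustering by k-Wise Similarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Misra and Weissman modeled clustering as the decoding of an unknown random code across an unknown discrete memoryless channel, and suggested that similarity measures on large tuples outperform pairwise ones. We determine by how much. A clustering is scored by averaging a $[0,1]$-valued similarity over $k$-tuples that share a cluster. The blocklength $n$ is known, and there are at least $n^2$ outputs per codeword on average. We ask that the true clustering beat every substantially wrong one by a margin $e^{-o(n)}$. The supremum of the rates at which this is possible is $C_k$, the least mutual information among channels with the same joint law of $k$ repeated outputs. One decoder attains all rates below $C_k$ without knowing the channel, the code or the rate. Pairs lose nothing on the binary symmetric channel, while the worst-case loss with $q$ output letters is $\Theta(\log(1+q/k^2))$. The loss can be evaded if the number of codewords is known and the true clustering need not score well. For that setting we construct one pairwise similarity whose best clustering has vanishing error at every rate below the mutual information.**

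## I. Introduction

In the universal pattern decoding problem of Misra and Weissman [1], a receiver observes noisy copies of codewords and must group them by codeword. It knows neither the random codebook nor the discrete memoryless channel. They show that the grouping can be recovered at all rates below $I(X;Y)$.

Their decoder thresholds a similarity measure, the minimum partition information (MPI), on tuples whose size grows with the blocklength. Restricted to pairs, it stops at $I(Y;Y')$, the information between two outputs of one input letter. They read this as evidence for measures of higher order.

That comparison concerns one decoder. How well can *any* measure on $k$-tuples do?

### A. Recognizing the Clusters

We score a clustering by its average within-cluster similarity, and call a measure *faithful* if the truth outscores all substantially wrong clusterings by a margin that is not exponentially small. Faithful $k$-wise measures exist below a single-letter rate $C_k$ and do not exist above it.

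Pairs can be much stronger than $I(Y;Y')$ suggests. On the binary symmetric channel with crossover probability $0.11$ and uniform input, $C_2=I(X;Y)\approx0.50$ bits, whereas $I(Y;Y')\approx0.29$ bits. Yet no fixed order serves all channels. For every $k$, the rate $C_k$ can be arbitrarily small while $I(X;Y)$ is arbitrarily large.

### B. Finding the Clusters

A score can fail to recognize the truth and still have its maximum near the truth. We construct a pairwise measure that uses a vanishing fraction of the data as scratch space. Given the number of codewords, its maximizer is reliable at all rates below $I(X;Y)$. The converse therefore cannot be extended to all maximizers of pairwise scores.

### Related Work

Our score is that of Slonim et al. [2], who already allow similarities of any order. Balcan, Blum and Vempala [3] study which properties of a pairwise similarity permit clustering.

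Partition information was developed further in [4], [5]. Wang and Hu [6] prove that its population version is the threshold for matching $k$ shuffled views with a known Gaussian or product law. Their limit comes from having $k$ observations of each object. Ours comes from the order of the measure and persists with arbitrarily many observations. Error exponents for optimal clustering of noisy reads are studied in [7].

Vandermeulen and Scott [8] determine when groups of $k$ samples identify a mixture, and Theorem 2(a) is a direct consequence of their work. The definition of $C_k$ resembles Wyner's common information [9]. Our converse uses soft covering and the likelihood encoder [9], [10], and Lemma 6 is the pinning argument of [11], [12].

Moment matching and polynomial approximation of entropy appear in [13]–[15]. For Theorem 2(c) we need all mixed moments to agree exactly on the simplex, with no logarithmic loss.

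## II. Preliminaries

### A. Problem Setting

Logarithms are natural, $h$ is the binary entropy function, and "whp" means with probability tending to one as $n\to\infty$.

Fix a channel $W$ with finite input alphabet $\mathcal X$, an input law $p_X$, and an output alphabet $\mathcal Y$ of size $q$. Let $\nu$ be the law of the random row $\theta=W(\cdot|X)$. The output law is $p=\mathbb E\theta$, and
$$I(\nu)=H(p)-\mathbb E H(\theta)=I(X;Y).$$
Every finitely supported law on the simplex arises in this way. We assume $I(\nu)>0$.

For a rate $R>0$, draw $M=\lceil e^{nR}\rceil$ codewords $X_1,\dots,X_M$ independently from $p_X^n$. Then $N\ge n^2M$ independent uniform messages are sent, giving blocks $Y_1,\dots,Y_N\in\mathcal Y^n$. Put $\lambda=N/M$. The *class* $G_a\subseteq[N]$ indexes the blocks with message $a$, and the nonempty classes form the true clustering $\mathcal G$.

Unlike [1], we take $n$ as known, use finitely many blocks, and state convergence in probability.

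### B. Performance Evaluation

A clustering $\mathcal B$ is a partition of $[N]$ into *cells*. If it has at most $M$ cells, its pattern error is, as in [1],
$$e(\mathcal B)=1-\frac1N\sum_{B\in\mathcal B}\max_a|B\cap G_a|.$$

*Definition 1:* A **$k$-wise measure**, $k\ge2$, is any function $s:(\mathcal Y^n)^k\to[0,1]$. Its **score** is
$$S(s,\mathcal B)=\sum_{B\in\mathcal B}\frac{|B|}{N}\ \operatorname*{avg}_{i_1,\dots,i_k\in B\ \text{distinct}}s(Y_{i_1},\dots,Y_{i_k}),$$
where cells with fewer than $k$ elements contribute zero.

With at most $M$ cells, sampling the indices with replacement changes the score by at most $k^2/\lambda$. For a positive semidefinite pairwise measure, maximizing that version is kernel $k$-means with $M$ clusters.

*Definition 2:* A sequence $(s_n)$ is **faithful** at rate $R$ if for each $\delta>0$ there are margins $\tau_n=e^{-o(n)}$ such that whp
$$S(s_n,\mathcal B)\le S(s_n,\mathcal G)-\tau_n$$
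for every $\mathcal B$ with at most $M$ cells and $e(\mathcal B)>\delta$. The measures may depend on $W$, $p_X$ and $R$.

### C. The Rate $C_k$

Let $P_k(\nu)=\mathbb E\,\theta^{\otimes k}$, the law of $k$ outputs of one input letter.

*Definition 3:*
$$C_k(\nu)=\min\{I(\nu'):P_k(\nu')=P_k(\nu)\}.$$

The pairs $(P_k(\nu'),\mathbb E_{\nu'}H)$ form the convex hull of a compact set in finite dimension. Hence the minimum is attained by a finitely supported $\nu'$.

Clearly $C_k\le C_{k+1}\le I(\nu)$. Data processing, applied to the minimizer, gives $C_2\ge I(Y;Y')$.

### D. Statement of Results

All statements refer to the setting of Sec. II-A.

**Theorem 1:** Fix $k\ge2$. The supremum of the rates that admit a faithful sequence of $k$-wise measures is $C_k(\nu)$. More precisely:

(a) If $R<C_k(\nu)$, a faithful sequence exists. Moreover, one decoder, which knows only $n$, $k$ and $\mathcal Y$ and sees the data only through $k$-wise scores, returns whp at most $M$ cells with error $o(1)$ for every such $\nu$ and $R$.

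(b) If $R>C_k(\nu)$ and $0<\delta<R$, there are $c>0$ and a randomized clustering $\mathcal D$ with at most $M$ cells such that $e(\mathcal D)\to1$ in probability. For any deterministic families $\mathcal S_n$ of $k$-wise measures with $\log|\mathcal S_n|\le e^{n(R-\delta)}$, whp
$$\max_{s\in\mathcal S_n}|S(s,\mathcal D)-S(s,\mathcal G)|\le e^{-cn}.$$

Part (b) covers a measure chosen after seeing the labeled data, provided it has a description of $e^{n(R-\delta)}$ bits in a fixed language. By linearity it also covers all $[0,1]$-valued functions of the joint type, including the rescaled MPI of order $k$.

**Theorem 2:**

(a) $C_k=I(X;Y)$ if $k\ge2|\mathcal X|$, or if $k\ge4$ and the rows of $W$ are linearly independent.

(b) If $q=2$, then $C_2=H(Y)-h(\alpha)$, where $2\alpha(1-\alpha)=\Pr(Y\ne Y')$. In particular, $C_2=I(X;Y)$ on every binary symmetric channel.

(c) There is an absolute constant $c>0$ such that, for all $q,k\ge2$,
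$$c\log\Big(1+\frac q{k^2}\Big)\le\sup_\nu\big[I(\nu)-C_k(\nu)\big]\le3\log\Big(1+\frac{2q}{k^2}\Big).$$
The supremum is over all finite-input channels with $q$ outputs and all input laws.

(d) For every $k\ge2$ and $\delta\in(0,1)$, some finite channel and input law have $C_k\le\delta$ and $I(X;Y)\ge1/\delta$.

By (c), faithful measures need order $k=\Theta(\sqrt{q/\gamma})$ to come within $\gamma\le1$ of the mutual information on all channels with $q$ outputs.

**Theorem 3:** There is a symmetric pairwise measure $s_n$, depending only on $n$ and $q$, with the following property. For every $\nu$ and $R<I(\nu)$, whp every maximizer of $S(s_n,\cdot)$ among clusterings with at most $M$ cells has error $o(1)$.

## III. Scheme Description and Performance

This section proves Theorem 1(a). Set $\varepsilon=1/\log\log n$, and take $n$ large.

### A. Decoding Rule

For a law $Q$ on $\mathcal Y^k$, let $s_Q$ be the indicator that the joint type of a $k$-tuple is within Euclidean distance $\varepsilon$ of $Q$.

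*Definition 4:* A clustering $\mathcal B$ with $L$ cells is **certified** if some $Q$ satisfies $S(s_Q,\mathcal B)\ge1-1/n$ and, for all $\nu'$,
$$\|P_k(\nu')-Q\|\le2\varepsilon\quad\Longrightarrow\quad I(\nu')>\frac{\log L}{n}+\varepsilon. \tag{1}$$

The decoder returns a certified clustering with the fewest cells, or a single cell if none exists.

### B. Properties of the Data

Since $\lambda\ge n^2$, whp every class has size in $[\lambda/2,2\lambda]$. Here and in Sec. VI we condition on such a message sequence. Distinct classes are then independent, and each block has law $p^n$.

Ignore letters outside the support of $p$, and put $b=\log(1/\min_yp(y))$. For nonempty $A\subseteq[N]$, let $\theta_{A,t}$ be the empirical law of the $t$-th letter of its blocks. Define
$$J(A)=\frac1n\sum_tD(\theta_{A,t}\|p)\in[0,b].$$
On arrays we use the inner product $\langle\theta,\theta'\rangle=\frac1n\sum_{t,y}\theta_t(y)\theta'_t(y)$ and its norm. Write $w_a=(W(\cdot|X_{a,t}))_t$. The *pieces* of $A$ are the nonempty sets $A\cap G_a$.

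**Lemma 4:** Whp every nonempty $D\subseteq[N]$, with largest piece of size $m_D$, satisfies
$$|D|\le(\log n)^3(m_D+\lambda/n)+Ne^{-n(J(D)-\varepsilon/2)}.$$

*Proof:* Consider arrays $\theta'$ with entries in $\{0,1/n,\dots,1\}$ and $\sum_y\theta'_t(y)\le1+q/n$, and thresholds $r\in(0,b]$ that are multiples of $1/n$. There are $e^{O(n\log n)}$ such pairs. For each, put
$$\ell(y)=\frac1n\sum_t\log\frac{\theta'_t(y_t)}{p(y_t)},\qquad E=\{y:\ell(y)\ge r\}.$$
Markov's inequality gives $p^n(E)\le e^{q-nr}$.

Let $N_a$ count the blocks of $G_a$ in $E$, and let $\xi_a=\min\{1,nN_a/(2\lambda)\}$. These variables are independent, lie in $[0,1]$, and have total mean at most $\mu=nMe^{q-nr}$. The Chernoff bound $\Pr(\sum\xi_a\ge u)\le(e\mu/u)^u$ shows that
$$\sum_a\xi_a\le(\log n)^2+\mu e^{1+n\varepsilon/8} \tag{2}$$
fails with probability at most $\exp(-n\varepsilon(\log n)^2/8)$. Thus whp (2) holds for all pairs $(\theta',r)$.

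Now fix $D$. The claim is trivial if $J(D)\le\varepsilon/2$. Otherwise round $\theta_D$ upward to obtain $\theta'$, and choose $r\in[J(D)-\varepsilon/4,\,J(D)-\varepsilon/8]$. The average of $\ell$ over $D$ is at least $J(D)$, and $\ell\le b$. So at least a fraction $\varepsilon/(8b)$ of $D$ lies in $E$, and
$$\frac{\varepsilon|D|}{8b}\le\sum_a\min\{N_a,m_D\}\le\Big(m_D+\frac{2\lambda}n\Big)\sum_a\xi_a.$$
Insert (2), using $m_D\le2\lambda$ for its second term. ∎

**Lemma 5:** Let $R<I(\nu)$. There is $d_0>0$ such that whp all but $o(M)$ messages $a$ are *good*, meaning that:

1. every $A\subseteq G_a$ with $|A|\ge n^{-1/4}\lambda$ has $\|\theta_A-w_a\|\le n^{-1/16}$ and, uniformly, $J(A)=I(\nu)+o(1)$;
2. $\|w_a-w_{a'}\|\ge d_0$ for all $a'\ne a$.

*Proof:* By Markov's inequality it suffices to show that a given message is good whp.

For $i\in G_a$ put $z_i=\theta_{\{i\}}-w_a$. Given $X_a$, these arrays are centered and independent across blocks and positions. Hence $\mathbb E\langle z_i,z_j\rangle^2\le4/n$ for $i\ne j$, and whp
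$$\sum_{i,j\in G_a}\langle z_i,z_j\rangle^2\le\lambda^2n^{-3/4}.$$
Cauchy–Schwarz then gives $\|\theta_A-w_a\|^2\le\lambda n^{-3/8}/|A|\le n^{-1/8}$ for all the sets $A$ at once. Whp the type of $X_a$ is within $n^{-1/4}$ of $p_X$. Uniform continuity of $D(\cdot\|p)$ gives the value of $J(A)$.

For the second property, merge inputs with equal rows. Still $R<I(\nu)\le H(X)$. For a small fixed $\gamma>0$, the Hamming ball of radius $\gamma n$ about a typical $X_a$ therefore has probability $o(1/M)$. Whp it contains no other codeword, and distinct rows are a positive distance apart. ∎

In particular, only $o(N)$ blocks carry bad messages.

**Lemma 6:** Every nonempty $D\subseteq[N]$ has a subset $D'$ of size at least $n^{-o(1)}|D|$, uniformly in $D$, with the following property. With probability at least $1/2$, the joint type of $k$ independent uniform draws from $D'$ is within $\varepsilon$ of $P_k(\nu_{D'})$, where $\nu_{D'}=\frac1n\sum_t\delta_{\theta_{D',t}}$.

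*Proof:* Let $Z$ be a uniform block of $D$, let $t_1,t_2,\dots$ be independent uniform positions, and put $r=\lceil\sqrt{\log n}\rceil$. Averaged over the positions, the entropies $H(Z_{t_{j+1}}|Z_{t_1},\dots,Z_{t_j})$ are nonincreasing and lie in $[0,\log q]$. Their successive differences are conditional mutual informations. So for some $j<r$ and some fixed $t_1,\dots,t_j$,
$$\frac1{n^2}\sum_{t,u}I(Z_t;Z_u|Z_{t_1},\dots,Z_{t_j})\le\frac{\log q}r.$$
The conditioning splits $D$ into at most $q^r$ parts. By Markov's inequality, some part $D'$ of size at least $|D|/(2q^r)$ has average mutual information at most $2(\log q)/r$.

Draw $k$ blocks from $D'$. Their joint type has mean $P_k(\nu_{D'})$. Its total variance is at most the average, over $t,u$, of the total variation distance between the joint law of columns $t,u$ and the product of their laws. Pinsker's inequality bounds this by $\sqrt{k(\log q)/r}=o(\varepsilon^2)$. Apply Chebyshev's inequality. ∎

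### C. Certified Clusterings Are Correct

**Lemma 7:** If $R<I(\nu)$, whp every certified clustering with $L\le M$ cells has error $o(1)$, uniformly.

*Proof:* Let $Q$ certify the clustering. Call a cell $B$ *regular* if $|B|\ge\varepsilon N/L$ and $k$ independent draws from $B$ have $s_Q=0$ with probability at most $n^{-1/2}$. The other cells contain at most $(\varepsilon+2n^{-1/2})N$ blocks.

Fix a regular $B$, and note that $\lambda\le N/L\le|B|/\varepsilon$. Call a piece *heavy* if its size is at least $n^{-1/8}|B|$.

*The light pieces are negligible.* Suppose their union $D$ has $|D|\ge\varepsilon|B|$, and take $D'$ from Lemma 6. Then $|D'|\ge n^{-o(1)}|B|$, so draws from $D'$ have $s_Q=0$ with probability at most $n^{-1/2+o(1)}$. Some joint type is therefore within $\varepsilon$ of both $Q$ and $P_k(\nu_{D'})$. By (1),
$$J(D')\ge I(\nu_{D'})>\frac{\log L}n+\varepsilon.$$
Lemma 4 now gives $|D'|\le n^{-1/8+o(1)}|B|$, a contradiction.

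*At most one heavy piece has a good message.* Let $A,A'$ be heavy pieces, possibly equal. Draw the first block from $A$, the second from $A'$, and the rest from $B$. Then $s_Q=0$ has probability at most $n^{-1/4}$. The expected fraction of positions at which the first two blocks agree is thus
$$\langle\theta_A,\theta_{A'}\rangle=Q(y_1=y_2)+O(\varepsilon).$$
Applying this to $(A,A)$, $(A,A')$ and $(A',A')$ gives $\|\theta_A-\theta_{A'}\|^2=O(\varepsilon)$. Both pieces have size at least $n^{-1/4}\lambda$. By Lemma 5, they cannot belong to distinct good messages.

The errors therefore lie in irregular cells, light pieces and bad messages. Each accounts for $o(N)$ blocks. ∎

*Proof of Theorem 1(a):* Let $R<C_k(\nu)$ and $Q=P_k(\nu)$. By compactness, the least $I(\nu')$ subject to $\|P_k(\nu')-Q\|\le2\varepsilon$ tends to $C_k(\nu)$. So (1) holds for all $L\le M$.

The columns of $k$ distinct blocks from one class are i.i.d. with law $Q$. Hoeffding's and Markov's inequalities give $S(s_Q,\mathcal G)\ge1-1/(2n)$ whp. Thus $\mathcal G$ is certified, the decoder uses at most $M$ cells, and Lemma 7 applies.

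Any clustering with at most $M$ cells and score at least $S(s_Q,\mathcal G)-1/(2n)$ is also certified. Hence $s_Q$ is faithful with margin $1/(2n)$. ∎

## IV. The Converse

We prove Theorem 1(b) by sorting the data with a second codebook that is independent of the first. Call a nonnegative random variable *small* if it does not depend on $s$ and its mean is $O(e^{-cn})$ for some $c>0$.

### A. A Decoy Codebook

Realize a minimizer in Definition 3 as an input law and a channel $V$. Its output law is $p$, and its mutual information is $C_k<R$. Draw an independent random codebook $U=(U_1,\dots,U_M)$ for it, and put
$$p_U(y)=\frac1M\sum_jV^n(y|U_j),\qquad \Lambda(j|y)=\frac{V^n(y|U_j)}{Mp_U(y)}.$$
Take $\Lambda(\cdot|y)$ uniform if $p_U(y)=0$. The clustering $\mathcal D$ puts each index $i$ independently in cell $j$ with probability $\Lambda(j|Y_i)$.

Define
$$\pi(j,y)=p^n(y)\Lambda(j|y),\qquad \pi^*(j,y)=V^n(y|U_j)/M.$$
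The soft covering lemma [10] states that $\mathbb E\|p_U-p^n\|_1$ decays exponentially when the rate exceeds the mutual information of a finite channel. So $\|\pi-\pi^*\|_1=\|p^n-p_U\|_1$ is small.

The quantity $\kappa=\sum_{j,y}p^n(y)\Lambda(j|y)^2=\mathbb E_\pi\Lambda$ is also small. To see this, put $\gamma=(R-C_k)/3$. Under $\pi^*$, averaged over $U$, each of the inequalities
$$V^n(y|U_j)\le e^{n(C_k+\gamma)}p^n(y),\qquad p_U(y)\ge e^{-n\gamma}p^n(y)$$
fails with exponentially small probability. When both hold, $\Lambda(j|y)\le e^{-n\gamma}$.

### B. The Decoy Is Wrong

Given both codebooks, the triples (message, cell, block) are i.i.d. with law
$$\mu(a,j,y)=W^n(y|X_a)\Lambda(j|y)/M.$$
Given only $U$, the arrays $\mu(a,\cdot,\cdot)$ are independent with mean $\pi/M$. Jensen's inequality and then Cauchy–Schwarz give
$$\mathbb E\Big[\sum_{a,j}\mu(a,j)^2\,\Big|\,U\Big]\le\frac\kappa M,\qquad \mathbb E\Big[\sum_j|\mu(j)-\pi(j)|\,\Big|\,U\Big]\le\sqrt\kappa. \tag{3}$$
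Hence $\rho=\sum_j|\mu(j)-1/M|$ is small. The cells with $\mu(j)<1/(2M)$ have total mass at most $\rho$. Therefore
$$\chi=\sum_{a,j}\frac{\mu(a,j)^2}{\mu(j)}\le\rho+2M\sum_{a,j}\mu(a,j)^2$$
is small. This is the probability that two conditionally independent draws from a random cell share a message.

By Jensen's inequality,
$$(1-e(\mathcal D))^2\le\sum_{B\in\mathcal D}\frac{|B|}N\sum_a\frac{|B\cap G_a|^2}{|B|^2}.$$
The right side has mean at most $\mathbb E\chi+1/\lambda$. Thus $e(\mathcal D)\to1$ in probability.

### C. The Decoy Has the Right Score

Let $f_s(u)$ be the mean of $s$ on $k$ independent draws from $V^n(\cdot|u)$. Let $\bar s$ be its mean when the $n$ columns are i.i.d. with law $P_k(\nu)$. By the choice of $V$, we have $\mathbb Ef_s(U_j)=\bar s$.

Given both codebooks, the mean of $S(s,\mathcal D)$ is at most the mean of $s$ when $j$ is drawn from $\mu$ and $k$ draws are made from $\mu(\cdot,\cdot|j)$. Draws with a repeated message contribute at most $k^2\chi$. The others contribute $\sum_j\mu(j)s_j$, where $s_j\in[0,1]$ and
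$$\mu(j)^ks_j=\sum_{a_1,\dots,a_k\ \text{distinct}}\ \sum_{y_1,\dots,y_k}s(y_1,\dots,y_k)\prod_l\mu(a_l,j,y_l).$$
Considering separately the cases $\mu(j)\ge\pi(j)$ and $\mu(j)<\pi(j)$ shows that
$$\mu(j)s_j\le\frac{\mu(j)^ks_j}{\pi(j)^{k-1}}+(k-1)|\mu(j)-\pi(j)|.$$
Average over the true codebook, using independence across messages and (3). Up to a small term, $\mathbb E[S(s,\mathcal D)|U]$ is at most
$$\sum_j\pi(j)\sum_{y_1,\dots,y_k}s(y_1,\dots,y_k)\prod_l\pi(y_l|j).$$
Replacing $\pi$ by $\pi^*$ costs at most $(2k+1)\|\pi-\pi^*\|_1$ and turns this expression into $\frac1M\sum_jf_s(U_j)$.

The same bound applies to $1-s$. The two scores sum to one, minus the fraction of blocks in cells of size less than $k$. Given the codebooks, that fraction has mean at most $\rho+e^{-\Omega(n^2)}$. Consequently
$$\sup_s\Big|\mathbb E[S(s,\mathcal D)|U]-\frac1M\sum_jf_s(U_j)\Big|\quad\text{is small.} \tag{4}$$
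For the true clustering, $\mathbb ES(s,\mathcal G)$ is within $e^{-\Omega(n^2)}$ of $\bar s$.

It remains to control fluctuations. Adding a block to a cell changes that cell's contribution to $NS$ by at most $k$. So replacing one triple changes either score by at most $2k/N$. By coupling, replacing one true codeword changes either conditional mean by at most $2k/M$.

Apply McDiarmid's inequality to the triples and then to the true codewords, and Hoeffding's inequality to the $U_j$. Each of
$$|S(s,\mathcal D)-\mathbb E[S(s,\mathcal D)|U]|,\qquad |S(s,\mathcal G)-\mathbb ES(s,\mathcal G)|,\qquad \Big|\frac1M\sum_jf_s(U_j)-\bar s\Big|$$
exceeds $t$ with probability at most $4e^{-c_kMt^2}$, where $c_k>0$ depends only on $k$. Take $t=e^{-\delta n/4}$ and a union bound over $\mathcal S_n$. Markov's inequality applied to (4) completes the proof of Theorem 1. ∎

## V. Evaluating $C_k$

This section proves Theorem 2. Note that if $P_k(\nu)=P_k(\nu')$, then $I(\nu)-I(\nu')=\mathbb E_{\nu'}H-\mathbb E_\nu H$.

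### A. Exact Values

Vandermeulen and Scott [8] prove that a finite mixture with $r$ components is the only finite mixture with its law of $2r$ grouped samples. They also prove that four samples suffice when the components are linearly independent. This gives (a).

For (b), put $\beta=2\theta(1)-1$. The law $P_2$ fixes exactly $\mathbb E\beta$ and $v=\mathbb E\beta^2=1-2\Pr(Y\ne Y')$. The entropy
$$H(\theta)=\log2-\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}$$
is concave in $\beta^2$. Its mean is therefore largest for the law on $\{\pm\sqrt v\}$ with the prescribed mean, which exists because $(\mathbb E\beta)^2\le v$. Take $\alpha=(1-\sqrt v)/2$.

### B. Upper Bound on the Loss

Draw $\theta\sim\nu$ and $Y\sim\theta$, and put $Z=\theta(Y)$. Then $\mathbb EH(\theta)=\mathbb E[-\log Z]$, and $P_k$ determines the moments of $Z$ up to order $k-1$. Since $\mathbb E[1/Z]\le q$, Jensen's inequality gives $\mathbb E[(Z+t)^{-1}]\le(t+1/q)^{-1}$ for $t>0$.

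Let $T_k$ be the Chebyshev polynomial. The function
$$\frac1{z+t}\Big(1-\frac{T_k(1-2z)}{T_k(1+2t)}\Big)$$
is a polynomial in $z$ of degree $k-1$. On $[0,1]$ it approximates $(z+t)^{-1}$ with relative error at most $1/T_k(1+2t)$. The Taylor expansion of $T_k$ at $1$ has nonnegative coefficients, so
$$T_k(1+2t)\ge1+2k^2t+\tfrac23k^2(k^2-1)t^2\ge(1+k^2t/2)^2.$$
Now use
$$-\log z=\int_0^\infty\Big(\frac1{z+t}-\frac1{1+t}\Big)dt. \tag{5}$$
For any two laws with the same $P_k$, the substitution $u=k^2t/2$ gives
$$|I(\nu)-I(\nu')|\le2\int_0^\infty\frac{du}{(u+k^2/(2q))(1+u)^2}\le3\log\Big(1+\frac{2q}{k^2}\Big).$$
The last step splits the integral at $u=1$.

### C. Lower Bound on the Loss

Since $C_k\le C_{k+1}$, we may assume $k$ is odd. Constants in this subsection are absolute. Write $\sigma[f]=\int f\,d\sigma$ and $\eta(z)=-z\log z$.

*One coordinate.* Put $\beta=1/(4k^2)$ and $z_*=\min\{1/q,\beta/2\}$. Let $\ell_j$ be the Lagrange polynomials for the nodes
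$$z_j=\beta+(\tfrac12-\beta)\sin^2\frac{j\pi}{2(k-1)},\qquad 0\le j<k.$$
The signed measure $\tau=\delta_{z_*}-\sum_j\ell_j(z_*)\delta_{z_j}$ annihilates polynomials of degree less than $k$. The nodes are Chebyshev extrema and the numbers $\ell_j(z_*)$ alternate in sign. Hence its total variation norm is
$$\|\tau\|=1+T_{k-1}\Big(1+\frac{2(\beta-z_*)}{1/2-\beta}\Big)=O(1).$$
By (5) and the interpolation error formula for $(z+t)^{-1}$,
$$\tau[-\log z]=\int_0^\infty\frac1{z_*+t}\prod_j\frac{z_j-z_*}{z_j+t}\,dt\ge c\log(1+\beta/z_*).$$
Indeed, $z_j-z_*\ge(1+j^2)/(8k^2)$, so the product is bounded below by a positive constant for $t\le\beta$.

Define
$$\sigma=\frac{z_*}{\|\tau\|}\big(z^{-1}\tau-\tau[1/z]\,\delta_0\big).$$
It annihilates polynomials of degree at most $k$, has $\|\sigma\|\le2$, and satisfies
$$\sigma[\eta]\ge c'z_*\log(1+\beta/z_*). \tag{6}$$
Padding its positive and negative parts at zero gives probability laws $\zeta,\zeta'$ on $[0,1/2]$. They satisfy $\zeta-\zeta'=\sigma$ and have a common mean of at most $z_*$.

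The measure $\sigma$ is supported on $k+2$ points, so it is a multiple of the divided difference at those points. Since $k$ is odd, $\eta^{(k+1)}=-(k-1)!\,z^{-k}<0$, and (6) shows that the multiple is negative. Thus, for $f$ continuous on $[0,1/2]$ and smooth inside,
$$f^{(k+1)}\le0\quad\Longrightarrow\quad\sigma[f]\ge0. \tag{7}$$

*Joining the coordinates.* Draw $Z_1,\dots,Z_{q-1}$ independently from $\zeta$, and put
$$x_y=\frac{Z_y}{1-Z_y},\qquad \Sigma=1+\sum_yx_y,\qquad \theta=\frac{(1,x_1,\dots,x_{q-1})}\Sigma,\qquad w=\Sigma^k\prod_y(1-Z_y)^k.$$
Let $\nu$ be the law of $\theta$ reweighted by $w/\mathbb Ew$. Define $\nu'$ from $\zeta'$ in the same way. Each entry of $w\theta^{\otimes k}$ is a polynomial of degree at most $k$ in each $Z_y$. So the two normalizers agree, and $P_k(\nu)=P_k(\nu')$.

Replace $\zeta'$ by $\zeta$ one coordinate at a time. Fix all coordinates except $Z_y=z$, and put
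$$A=\Sigma-x_y\ge1,\qquad v=\prod_{y'\ne y}(1-Z_{y'})^k,\qquad D=A(1-z)+z\le A.$$
By the grouping rule for entropy, $wH(\theta)$ equals $vf_A(z)$ plus a polynomial in $z$ of degree at most $k$, where $f_A(z)=D^kh(z/D)$. Bol's identity [16] states here that
$$\frac{d^{k+1}}{dz^{k+1}}\big[D^kg(z/D)\big]=A^{k+1}D^{-k-2}g^{(k+1)}(z/D)$$
for smooth $g$. It yields
$$-f_A^{(k+1)}=(k-1)!\,\frac{A^{k+1}}{D^2}\big(z^{-k}+(A(1-z))^{-k}\big)\ge-A^{k-1}\eta^{(k+1)}.$$
By (7), each replacement raises $\mathbb E[wH]$ by at least $K\sigma[\eta]$, where $K=\mathbb E[vA^{k-1}]$. Moment matching makes $K$ the same at every step.

Also, $w\theta_y=vD^{k-1}z\le vA^{k-1}z$ and $w\theta_0\le vA^{k-1}$. Summing over the letters gives $\mathbb Ew\le K(1+(q-1)z_*)\le2K$. Therefore
$$I(\nu')-C_k(\nu')\ge\mathbb E_\nu H-\mathbb E_{\nu'}H\ge\tfrac12(q-1)\sigma[\eta].$$
For either value of $z_*$, (6) makes this at least a constant times $\log(1+q/k^2)$. This proves (c).

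### D. Channels on Which Order $k$ Is Almost Useless

For large $B$, Lagrange interpolation gives coefficients $c_j=O_k(1/B)$ such that
$$\delta_2-\delta_1-\sum_{j=1}^kc_j\delta_{jB}$$
annihilates polynomials of degree less than $k$. Normalize its positive and negative parts to probability laws $\xi,\xi'$ on $[1,kB]$.

Let $L$ have law $z^{-1}\xi(dz)$, with the remaining mass at zero, and define $L'$ from $\xi'$. They have mean one and equal moments through order $k$. As $B\to\infty$,
$$\mathbb E[L\log L]\to\log2,\qquad \mathbb E[L'\log L']\to0.$$

Take $r$ independent copies of $L$, put $\theta_y=L_y/(2kBr)$ for $1\le y\le r$, and give the remaining mass to one more letter. Call the resulting law $\nu$, and build $\nu'$ from $L'$. Then $P_k(\nu)=P_k(\nu')$.

As $r\to\infty$, the mass of the extra letter concentrates. Hence $I(\nu)\to\mathbb E[L\log L]/(2kB)$, and likewise for $\nu'$. Choosing $B$ and then $r$ large gives $0<I(\nu)\le1$ and $I(\nu')\le\delta^2I(\nu)/2$. Use $\lceil1/(\delta I(\nu))\rceil$ independent parallel copies of each channel. This proves (d) and completes Theorem 2. ∎

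## VI. A Pairwise Measure with Markers

We now prove Theorem 3. A hash designates a few blocks as *markers*. A positive marker predicts one position of the other blocks in its cell and is rewarded for accuracy. Optimizing the placement of markers makes a pairwise score compute an entropy. Negative markers cancel the unused positive ones, so that leftovers can be stored at almost no cost.

### A. Construction

Let $d=\lceil\log n\rceil$. Let $\Gamma$ consist of the laws $g(y)=(c_y+1)/(d+q)$, where the $c_y$ are nonnegative integers with sum $d$. Then $d<|\Gamma|\le(d+1)^q$. For large $n$, the functions $f_g=1+(\log g)/d$ take values in $[0,1]$. Gibbs' inequality and the choice $c_y\ge\lfloor d\theta(y)\rfloor$ show that
$$F(\theta):=\max_{g\in\Gamma}\sum_y\theta(y)f_g(y)=1-\frac{H(\theta)}d+O(d^{-2}).$$

Choose a prime $m\in[dn|\Gamma|,2dn|\Gamma|]$, so that $m=n^{1+o(1)}$. Identify $\mathcal Y$ with $\{0,\dots,q-1\}$, and hash $y$ to $\sum_tty_t\bmod m$. For each position $t$, reserve distinct residues as follows:

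- one residue with tag $(t,g)$ and charge $+1$ for each $g\in\Gamma$;
- $|\Gamma|-1$ residues with tag $(t,*)$ and charge $-1$.

Put $f_*\equiv-1$. Blocks with reserved residues are markers, and the others are *ordinary*. Define a symmetric function $\tilde s$ by three rules:

- two ordinary blocks have value $0$;
- an ordinary block $y$ and a marker with tag $(t,g)$, $g\in\Gamma\cup\{*\}$, have value $f_g(y_t)$;
- two markers have value $-m$ times the product of their charges if their positions agree, and $0$ otherwise.

The measure is $s_n=(\tilde s+m)/(2m)$. Let $\tilde S$ be the score of $\tilde s$ with sampling with replacement. A maximizer of $S(s_n,\cdot)$ maximizes $\tilde S$ to within $O(m/\lambda)\le n^{-1+o(1)}$.

The hash is nearly uniform. Take two letters $y\ne y'$ in the support of $p$. For $j\not\equiv0$, the residues $j(y-y')t$, $1\le t\le n$, are distinct, so at least $n/3$ of them are at distance at least $n/4$ from zero modulo $m$. Each such position contributes a factor of modulus at most $1-\Omega(n^2/m^2)$ to the $j$-th Fourier coefficient of the hash. That coefficient is thus at most $\exp(-n^{1-o(1)})$.

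By Hoeffding's inequality over the independent classes, whp every residue occurs $(1\pm1/n)N/m$ times. In particular, the number of ordinary blocks is $N^\circ=N(1-O(1/d))$.

### B. The Score Computes an Entropy

Write $\bar H(A)=\frac1n\sum_tH(\theta_{A,t})$. For a cell $B$, let $B^\circ$ be its ordinary part, $c_t$ its net charge at position $t$, and $F_t=F(\theta_{B^\circ,t})$. Against $B^\circ$, a positive marker at $t$ earns at most $F_t$ on average, and a negative one earns $-1\le-F_t$. The cell's contribution to $N\tilde S$ is thus at most
$$\frac1{|B|}\sum_t\big(2|B^\circ|c_tF_t-mc_t^2\big)\le\frac{|B^\circ|}m\sum_tF_t^2.$$
A cell with no ordinary blocks contributes at most zero. Hence every clustering satisfies
$$\frac mn\,N\tilde S\le N^\circ-\frac2d\sum_B|B^\circ|\bar H(B^\circ)+O(N/d^2). \tag{8}$$

We next build a clustering that attains this bound. Start with the nonempty ordinary parts of the true classes, and merge two of them. Call the resulting family $\mathcal A$. To each $A\in\mathcal A$, for each $t$, add
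$$c_A=\Big\lfloor\Big(1-\frac1n\Big)\frac{|A|N}{mN^\circ}\Big\rfloor$$
markers with a tag $(t,g)$ that attains $F(\theta_{A,t})$. There are enough of these, since $\sum_Ac_A\le(1-1/n)N/m$. Put all unused markers in one last cell. At most $M$ cells are used.

With $x=mc_A/|A|$, the cell built on $A$ has size $|A|(1+xn/m)=|A|(1+O(d^{-2}))$. Its contribution to $N\tilde S$ is
$$\big(1-O(d^{-2})\big)\frac{|A|}m\sum_t\big[F_t^2-(x-F_t)^2\big].$$
Here $(x-F_t)^2=O(d^{-2}+m/|A|)$. On the scale of (8), these errors total $O(N/d^2+mM)=O(N/d^2)$.

The last cell contains all negative markers, so its size is at least $Nn^{-o(1)}$. Its net charge at each position has absolute value $O(|\Gamma|N/(nm)+M)\le Nn^{-2+o(1)}$. It therefore lowers $N\tilde S$ by at most $Nn^{-2+o(1)}$.

So this clustering attains (8) up to $O(N/d^2)$. Comparing it with any maximizer $\mathcal B$ gives
$$\sum_{B\in\mathcal B}|B^\circ|\bar H(B^\circ)\le\sum_{A\in\mathcal A}|A|\bar H(A)+O(N/d).$$
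The quantity $|A|(\bar H(A)+J(A))=-\frac1n\sum_{i\in A}\log p^n(Y_i)$ is additive over disjoint sets. All but $o(N)$ blocks lie in members of $\mathcal A$ to which the first property of Lemma 5 applies. Hence
$$\sum_{B\in\mathcal B}|B^\circ|J(B^\circ)\ge N\big(I(\nu)-o(1)\big). \tag{9}$$

### C. Low Entropy Forces Correct Clusters

By convexity, $|A|J(A)$ is subadditive over disjoint unions. Since $J\le b$, we may discard $o(N)$ blocks from the sum in (9) at a cost of $o(N)$.

Discard the sets $B^\circ$ of size less than $\varepsilon\lambda$, and all blocks with bad messages. Split what remains of each $B^\circ$ into the union $D$ of its pieces smaller than $n^{-1/8}|B^\circ|$ and the union $A^*$ of the other pieces.

If $|D|<\varepsilon|B^\circ|$, discard $D$ as well. Otherwise Lemma 4 gives $Ne^{-n(J(D)-\varepsilon/2)}\ge|D|/2\ge\varepsilon^2\lambda/2$, so $J(D)\le R+o(1)$.

Let $A^*$ have pieces $A_i$ of relative sizes $\omega_i$. Pinsker's inequality and Lemma 5 give
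$$\begin{aligned}J(A^*)&=\sum_i\omega_iJ(A_i)-\sum_i\frac{\omega_i}n\sum_tD(\theta_{A_i,t}\|\theta_{A^*,t})\\&\le I(\nu)+o(1)-\frac14\sum_{i,j}\omega_i\omega_j\|\theta_{A_i}-\theta_{A_j}\|^2\\&\le I(\nu)+o(1)-\frac{d_0^2}8\big(1-\max_i\omega_i\big).\end{aligned}$$

Choose a largest piece of each $A^*$, and let $N_1$ be their total size. Then (9) implies
$$NI(\nu)\le N_1I(\nu)+(N-N_1)\max\{R,\ I(\nu)-d_0^2/8\}+o(N).$$
The maximum is a constant smaller than $I(\nu)$. Hence $N_1=N-o(N)$, and $e(\mathcal B)\le1-N_1/N=o(1)$. This proves Theorem 3. ∎

## VII. Remarks

For faithful measures, the gain from higher order anticipated in [1] is exactly the growth of $C_k$ with $k$. Order $k$ falls short precisely when a less informative channel has the same law of $k$ repeated outputs. Collecting more data does not remove this obstruction.

The converse is a statement about bounded scores and margins $e^{-o(n)}$. It does not bound every algorithm that computes similarities, and it says nothing about exponentially small margins. Theorem 3 is consistent with it: for $C_2<R<I(\nu)$, the marker score nearly ties the truth with the decoy, and its maximizer improves on both by moving $o(N)$ blocks.

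Both decoders use exhaustive search, and no claim of efficiency is made. We leave open whether the hash in Theorem 3 can be avoided, so that the measure depends only on the joint type of the pair.
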